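# A Short Convergence Proof for the Tuy–Al-Khayyal Facility Location Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy and Al-Khayyal gave a polyhedral annexation algorithm for maximizing a sum of continuous convex decreasing functions of nonnegative coercive convex functions. They proved that it either stops at a global solution or produces incumbents whose cluster points are all global solutions. We derive this theorem from two elementary inequalities, without polar sets or the convergence theory of outer approximation. When the outer functions have finite slope at zero, the same inequalities lead to an error bound of order $N^{-2/m}$ after $N$ iterations for a fixed problem in $m$ variables.

**Key words.** Facility location, polyhedral annexation, convergence.

## 1. Introduction

In [13], Tuy and Al-Khayyal study the problem

$$\max_{x\in R^m}\ \sum_{j=1}^n q_j[h_j(x)]. \tag{P}$$

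For $m=2$ this is the location model of Idrissi *et al.* [6], in which $h_j(x)$ is the distance from a site $x$ to district $j$ and $q_j$ converts distance into attraction. We assume for every $j$ that:

- (A1) $q_j:R\to R\cup\{+\infty\}$ is convex, and its restriction to $R_+$ is finite, continuous and nonincreasing;
- (A2) $h_j:R^m\to R_+$ is continuous, and $h_j(x)\to+\infty$ as $|x|\to\infty$.

This covers the setting of [13], where in addition $h_j$ is convex and $q_j$ decreases strictly to zero. A function $q_j$ given only on $R_+$ is extended by $+\infty$. Its continuity is a restriction only at $0$, and is automatic if $q_j$ is finite on $R$. Continuity is implicit in [13], where level sets are taken to be closed, and the theorem fails without it (see Section 5).

The purpose of this note is to simplify the proof of the convergence theorem of [13]. The original proof, the only one known to us, follows Tuy's dual treatment of polyhedral annexation [11, 12]. It passes to the polars of the feasible set and of the level sets, and identifies the cuts with subgradients of a support function. It then quotes a convergence theorem for outer approximation from [5], and returns to the original space through the polar of an infinite intersection. Polar sets also underlie the related method of Yamada *et al.* [14] for reverse convex programs. Ciripoi *et al.* [3] give finite algorithms for related problems with linear constraints.

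Our proof replaces these sets by a single sequence of numbers, the values $\rho_k$ that the algorithm compares with $1$ in its stopping test. Lemma 1 bounds the objective in terms of $\rho_k$, by observing that a rescaled vector of slopes of the $q_j$ satisfies every cut. Lemma 2 shows that $\inf_k\rho_k\le1$. Together they settle finite and infinite runs at once. The only tools are supporting lines in one variable, the attainment of a linear maximum at a vertex of a polytope, and elementary compactness.

Both lemmas have antecedents. The verification of the cuts in Lemma 1 does for one explicit vector what Propositions 6 and 7 of [13] do for a whole polar set. The comparison of two iterations in Lemma 2 is the classical cutting plane device of Cheney and Goldstein [2] and Kelley [8]. No result from these papers is assumed.

Section 2 fixes the notation, Section 3 recalls the algorithm, and Section 4 proves the theorem. Sections 5 and 6 contain complements on which the proof does not depend.

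## 2. Basic Properties

Write $h=(h_1,\dots,h_n)$ and $e=(1,\dots,1)$, and read vector inequalities coordinatewise. As in [13], the algorithm is applied to

$$\max_{t\in D} f(t),\qquad f(t)=\sum_{j=1}^n q_j(t_j),\qquad D=\{t:\ t\ge h(x)\text{ for some }x\in R^m\}. \tag{Q}$$

If $t$ solves (Q) and $h(x)\le t$, then $x$ solves (P), since $f(h(x))\ge f(t)\ge f(h(y))$ for all $y$.

For a vector of weights $s\ge0$, the subproblem is

$$\mu(s)=\min_{x\in R^m}\langle s,h(x)\rangle. \tag{$R(s)$}$$

The minimum is attained by (A2), and the definition of $D$ gives

$$\mu(s)\le\langle s,t\rangle\qquad\text{for all } t\in D. \tag{1}$$

Call an affine function $\ell$ a *minorant* if it is nonincreasing in each coordinate and $\ell\le f$ on $R^n$.

PROPOSITION 1. *If all coordinates of $t$ are positive, then some minorant $\ell$ satisfies $\ell(t)=f(t)$.*

*Proof.* The right derivative of $q_j$ at $t_j$ is finite and nonpositive, and it is the slope of a supporting line of $q_j$ at $t_j$. Add these $n$ affine functions. □

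## 3. Solution Method

The following is the algorithm of [13]. We reverse the sign of the polytopes $S_k$ used there, so that the points of $W_k=-S_k$ are themselves the weights. The incumbent after iteration $k$ is $\bar t^k$, and its value is $\gamma_k=f(\bar t^k)$.

ALGORITHM

*Initialization.* Choose $\bar t^0,t^0\in D$ and $\alpha>0$ with $f(t^0)<\gamma_0$ and $f(t^0-\alpha e)\le\gamma_0$. Put

$$W_1=\{s\ge0:\ \langle s,e\rangle\le1/\alpha\}.$$

*Iteration* $k=1,2,\dots$

*Step 1.* Solve $R(s)$ at the vertices of $W_k$, and put

$$\rho_k=\max\{\langle s,t^0\rangle-\mu(s):\ s\text{ a vertex of }W_k\}.$$

*Step 2.* If $\rho_k\le1$, stop and return $\bar t^{k-1}$.

*Step 3.* Take a vertex $s^k$ attaining $\rho_k$ and a solution $x^k$ of $R(s^k)$, and put $t^k=h(x^k)$. Let $\bar t^k=t^k$ if $f(t^k)>\gamma_{k-1}$, and $\bar t^k=\bar t^{k-1}$ otherwise.

*Step 4.* With the convention $1/\infty=0$, put

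$$\theta_k=\sup\{\lambda:\ f(t^0+\lambda(t^k-t^0))\le\gamma_k\}, \tag{2}$$

$$W_{k+1}=W_k\cap\{s:\ \langle s,t^0-t^k\rangle\le1/\theta_k\}. \tag{3}$$

The values $\gamma_k$ are nondecreasing, and $\theta_k\ge1$ because $f(t^k)\le\gamma_k$. Also $\rho_k\ge0$, because the origin is a vertex of $W_k$. (This vertex is not listed in [13]. It affects neither the test in Step 2 nor the choice in Step 3.)

## 4. Convergence

Fix any run of the algorithm, finite or infinite.

LEMMA 1. *Let $\ell$ be a minorant and $c=\ell(t^0)$. At every iteration $k$ we have $c<\gamma_{k-1}$ and*

$$\ell(t)\le c+\rho_k(\gamma_{k-1}-c)\qquad\text{for all }t\in D. \tag{4}$$

*Proof.* Since $c\le f(t^0)<\gamma_{k-1}$, we can write

$$\ell(u)=c+(\gamma_{k-1}-c)\langle w,t^0-u\rangle$$

with $w\ge0$. As $\ell\le f$,

$$f(u)\le\gamma_{k-1}\quad\Longrightarrow\quad\langle w,t^0-u\rangle\le1.$$

Taking $u=t^0-\alpha e$ shows that $w\in W_1$. For $1\le i<k$, taking $u=t^0+\lambda(t^i-t^0)$ gives $\langle w,t^0-t^i\rangle\le1/\lambda$ for every positive $\lambda$ in the set (2) defining $\theta_i$. Hence $w$ satisfies all the earlier cuts (3), that is, $w\in W_k$.

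Let $s$ be a vertex maximizing $\langle\,\cdot\,,t^0-t\rangle$ over $W_k$. By (1),

$$\langle w,t^0-t\rangle\le\langle s,t^0-t\rangle\le\langle s,t^0\rangle-\mu(s)\le\rho_k,$$

which gives (4). □

LEMMA 2. *The points $t^1,t^2,\dots$ lie in a compact set $K\subset D$, and $\inf_k\rho_k\le1$.*

*Proof.* In Step 3 we have $s^k\ge0$ and $\langle s^k,t^0-h(x^k)\rangle=\rho_k>1$. Therefore $x^k$ belongs to

$$X=\bigcup_{j=1}^n\{x:\ h_j(x)\le t^0_j\}.$$

This set is compact by (A2), so we may take $K=h(X)$.

If the run is finite, its last $\rho_k$ is at most $1$. In any run, $s^k$ satisfies the earlier cuts, so $\langle s^k,t^0-t^i\rangle\le1/\theta_i\le1$ for $1\le i<k$. Subtracting this from $\rho_k=\langle s^k,t^0-t^k\rangle$ and using $s^k\in W_1$, we get

$$\rho_k-1\le\langle s^k,t^i-t^k\rangle\le\frac1\alpha\|t^i-t^k\|_\infty. \tag{5}$$

An infinite sequence in $K$ has pairs of terms arbitrarily close together, so $\inf_k\rho_k\le1$ for infinite runs too. □

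THEOREM (Tuy and Al-Khayyal [13]). *Assume* (A1) *and* (A2). *If the algorithm stops, it returns a global solution of* (Q). *Otherwise the sequence $\{\bar t^k\}$ has cluster points, and each of them is a global solution of* (Q).

*Proof.* Let $\gamma=\sup_k\gamma_k$, which is at most $f(0)$. Take $t\in D$ with positive coordinates, and let $\ell$ be the minorant of Proposition 1. By Lemma 1 and $\rho_k\ge0$,

$$f(t)=\ell(t)\le c+\rho_k(\gamma-c)\qquad\text{for every }k.$$

Since $\gamma>c$, Lemma 2 yields $f(t)\le\gamma$. For arbitrary $t\in D$, apply this to $t+\eta e\in D$ and let $\eta\downarrow0$. Thus $f\le\gamma$ on $D$.

If the algorithm stops, it returns a point of $D$ with value $\gamma$. Otherwise the incumbents lie in the compact subset $K\cup\{\bar t^0\}$ of $D$. They therefore have cluster points, and each of these lies in $D$ and has value $\lim_k\gamma_k=\gamma$ by continuity. □

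## 5. Discussion

(i) Continuity of $q_j$ at $0$ cannot be dropped. Let $m=1$ and

$$h(x)=(|x-1|,\ |x+1|,\ |x|+2).$$

Let $q_j(\tau)=+\infty$ for $\tau<0$ and $q_j(\tau)=\exp(-\tau)$ for $\tau\ge0$, except that $q_1(0)=3$ and $q_2(0)=4$. On $R_+$ these functions are strictly convex and decrease strictly to zero. Start from $\bar t^0=h(1)$, $t^0=3h(0)=(3,3,6)$ and $\alpha=1$, so that $\gamma_0>3$.

The first iteration selects $s^1=(0,0,1)$ and $t^1=h(0)$. Since $f<3$ at points with positive coordinates, the incumbent is unchanged and $\theta_1=3/2$. The cut is $\langle s,t^0\rangle\le1$, which forces $\rho_2\le1$. The algorithm returns $h(1)$, although $f(h(-1))=f(h(1))+1$.

(ii) Inequalities (4) and (5) also lead to an error bound. We use a packing argument of the kind developed for convex bodies by Dudley [4] and Kamenev [7], and applied to vector optimization by Ararat *et al.* [1]. Here it is carried out in the space of sites, through Minty's parametrization [9], so that the exponent depends on $m$ and not on the number of districts.

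PROPOSITION 2. *In addition to* (A1) *and* (A2), *let each $h_j$ be convex and let each $q_j$ have a finite right derivative at $0$. Let $f^*$ be the optimal value of* (Q). *There is a constant $A$, depending only on the functions $q_j,h_j$ and the initialization, such that after $N\ge2$ completed iterations*

$$f^*-\gamma_N\le A\,(N^{1/m}-1)^{-2}.$$

*Proof.* We may suppose that $\Delta=f^*-\gamma_N>0$. The proof of Proposition 1 now applies at every $t\ge0$, so some minorant $\ell$ equals $f^*$ at an optimal point. Put $c=\ell(t^0)$ and $M=f^*-c>0$. For $1\le i<k\le N$, inequalities (4) and (5) give

$$\Delta\le f^*-\gamma_{k-1}\le(\rho_k-1)(\gamma_{k-1}-c)\le M\langle s^k,t^i-t^k\rangle.$$

For finite convex functions on $R^m$, the subdifferential of a sum is the sum of the subdifferentials, and subgradients exist and are bounded on compact sets [10, Theorems 23.8 and 24.7]. As $x^k$ solves $R(s^k)$, we can thus choose $g^k_j\in\partial h_j(x^k)$ with $\sum_j s^k_jg^k_j=0$. Since $x^k\in X$, the points $y^k=x^k+\sum_jg^k_j$ lie in a Euclidean ball whose radius $r$ depends only on $h$ and $X$.

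The subgradient inequality gives $t^i_j-t^k_j\le\langle g^i_j,x^i-x^k\rangle$ and $\langle g^i_j-g^k_j,x^i-x^k\rangle\ge0$. Using $0\le s^k_j\le1/\alpha$ and $4\langle a,b\rangle\le\|a+b\|_2^2$, we obtain

$$\frac{\Delta}{M}\le\sum_j s^k_j\langle g^i_j-g^k_j,x^i-x^k\rangle\le\frac1\alpha\Big\langle\sum_j(g^i_j-g^k_j),\,x^i-x^k\Big\rangle\le\frac{\|y^i-y^k\|_2^2}{4\alpha}.$$

The open balls of radius $\delta=(\alpha\Delta/M)^{1/2}$ about $y^1,\dots,y^N$ are therefore disjoint. Comparing volumes gives $N\le(1+r/\delta)^m$, which is the assertion with $A=Mr^2/\alpha$. □

For a fixed planar problem satisfying these assumptions, the error is thus $O(1/N)$.

## 6. Extensions

In Section 6 of [13] the method is also proposed for two facilities, with $h_j$ replaced by

$$\tilde h_j(x,y)=\min\{h_j(x),h_j(y)\}.$$

These functions violate (A2), since they stay bounded when only one site goes to infinity. The proof nevertheless carries over.

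PROPOSITION 3. *If $q_j$ and $h_j$ satisfy* (A1) *and* (A2), *then the subproblems for $\tilde h$ have global solutions. When such solutions are used in the algorithm, the Theorem holds with $\tilde h$ in place of $h$.*

*Proof.* Continuity and coercivity of $h$ were used only to solve $R(s)$ and to construct $K$. Define $X$ from $h$ as in Lemma 2. It is nonempty because $t^0$ is feasible. Put

$$Y=\bigcup_{j=1}^n\{y:\ h_j(y)\le\max_Xh_j\},\qquad K=\tilde h(X\times Y).$$

Then $Y$ is compact and contains $X$, and $K$ is a compact set of feasible points.

Suppose $\tilde h_j(x,y)\le t^0_j$ for some $j$. Then one of the two sites, say $x$, lies in $X$. Either $y\in Y$, or else $\tilde h(x,y)=h(x)=\tilde h(x,x)$. In both cases $\tilde h(x,y)\in K$.

Hence every value of $\tilde h$ outside $K$ exceeds $t^0$ in all coordinates. Since $t^0$ is feasible, $K$ also contains a point $t\le t^0$. It follows that minimizing $\langle s,\cdot\rangle$ over $K$ solves $R(s)$, and that $\langle s^k,t^0-t^k\rangle>1$ forces $t^k\in K$. The rest of Section 4 is unchanged. □

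## References

1. Ararat, Ç., F. Ulus, and M. Umer (2023), Convergence Analysis of a Norm Minimization-Based Convex Vector Optimization Algorithm, arXiv:2302.08723.
2. Cheney, E. W. and A. A. Goldstein (1959), Newton's Method for Convex Programming and Tchebycheff Approximation, *Numerische Mathematik* **1**, 253–268.
3. Ciripoi, D., A. Löhne, and B. Weißing (2018), A Vector Linear Programming Approach for Certain Global Optimization Problems, arXiv:1705.02297.
4. Dudley, R. M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory* **10**, 227–236.
5. Horst, R. and H. Tuy (1990), *Global Optimization (Deterministic Approaches)*, Springer Verlag, Berlin.
6. Idrissi, H., P. Loridan, and C. Michelot (1988), Approximation of Solutions for Location Problems, *Journal of Optimization Theory and Applications* **56**, 127–143.
7. Kamenev, G. K. (1992), A Class of Adaptive Algorithms for Approximating Convex Bodies by Polyhedra, *Computational Mathematics and Mathematical Physics* **32**, 114–127.
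8. Kelley, J. E. (1960), The Cutting-Plane Method for Solving Convex Programs, *Journal of the Society for Industrial and Applied Mathematics* **8**, 703–712.
9. Minty, G. J. (1962), Monotone (Nonlinear) Operators in Hilbert Space, *Duke Mathematical Journal* **29**, 341–346.
10. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press, Princeton.
11. Tuy, H. (1990), On Polyhedral Annexation Method for Concave Minimization, in L. Leifman (ed.), *Functional Analysis, Optimization, and Mathematical Economics*, pp. 248–260, Oxford University Press, New York.
12. Tuy, H. (1991), Polyhedral Annexation, Dualization and Dimension Reduction Technique in Global Optimization, *Journal of Global Optimization* **1**, 229–244.
13. Tuy, H. and F. A. Al-Khayyal (1992), Global Optimization of a Nonconvex Single Facility Location Problem by Sequential Unconstrained Convex Minimization, *Journal of Global Optimization* **2**, 61–71.
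14. Yamada, S., T. Tanino, and M. Inuiguchi (2000), Inner Approximation Method for a Reverse Convex Programming Problem, *Journal of Optimization Theory and Applications* **107**, 355–389.
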